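\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\med}{\operatorname{med}}

\title{When can the centre of non-standard data be estimated?\\ A characterisation for arbitrary formal contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we determine the formal contexts on which a central object can be estimated from a sample, by any method and for every distribution. Centrality is measured by the generalised Tukey depth. We prove a dichotomy. Either no estimator guarantees any positive depth, whatever the sample size, or some estimator attains the optimal depth $1/h$, where $h$ is the Helly number, up to a sub-Gaussian error of order $n^{-1/2}$. The second case occurs exactly when a new invariant, the predictive Radon number, is finite. It also occurs exactly when the context carries non-degenerate quasiconcave depth functions that are uniformly consistent up to any prescribed tolerance. Furthermore, we show that the classical invariants cannot replace the new one. We construct a compact context that obeys the Helly, Carath\'eodory and Radon bounds of a tree, on which every estimator has depth zero almost surely for some distribution, and no non-degenerate depth function is consistent. Finally, we prove that even for finite contexts no local dimension of Vapnik--Chervonenkis type characterises estimability.
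\end{abstract}

\section{Introduction}

\textit{Depth functions} order a sample space from the centre outwards, and their deepest points serve as robust estimators of location, see \cite{tukey,donoho,zuo}. Blocher and Schollmeyer \cite{bs} carried this idea over to \textit{non-standard data}, such as partial orders or hierarchical categories. They describe the sample space by a \textit{formal context}, which is a cross-table of objects and binary attributes, and they list structural properties that a depth function on it may have. Their main example is the \textit{generalised Tukey depth} $T$ of \cite{bsj}. An object has depth at least $\alpha$ if it has every attribute that is shared by more than a proportion $1-\alpha$ of the population. They name statistical inference as a goal of this framework, and they prove that $T$ is consistent when the attributes form a Glivenko--Cantelli class.

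However, this leaves open on which data types inference about the centre is possible at all. The positive results known to us concern particular depth functions, see \cite{bs,ufg,dai}. So do the negative ones, see, e.g., \cite{kuelbs}. When one depth function fails, another might still work. The aim of this article is to decide the question for all estimators and all non-degenerate depth functions at once.

Let $e_n$ be the largest expected population depth that an estimator based on $n$ observations can guarantee for every distribution. We introduce the \textit{predictive Radon number} $\rho$ of a context and prove that
\begin{equation}\label{eq:dichotomy}
e_n=0\ \text{ for all } n\quad\text{if }\rho=\infty,
\qquad\qquad
\frac1h-\rho\sqrt{\frac2n}\ \le\ e_n\ \le\ \frac1h\quad\text{if }\rho<\infty .
\end{equation}
Here $h$ is the Helly number, and no depth above $1/h$ could be guaranteed even if the distribution were known. The same alternative decides whether non-degenerate depth functions exist that are uniformly consistent up to a given tolerance, see Theorem~\ref{th:main}. Apart from measurability, nothing is assumed about the context.

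The closest earlier work lies in abstract convexity. Moran and Yehudayoff \cite{my} showed that, under a separation axiom, the ordinary Radon number bounds both the Helly number and the VC dimension of the halfspaces. In that case it also governs estimability, see Remark~\ref{rem:vc}. Recent quantitative results under separation are given in \cite{cho,keller}. Without separation, Holmsen and Lee \cite{hl} proved that a bounded Radon number still yields a fractional Helly theorem and weak $\varepsilon$-nets for a known distribution. One might therefore expect it to suffice for estimation as well. Theorems~\ref{th:compact} and~\ref{th:finite} show that it does not.

Several of our tools come from elsewhere. Aggregating estimates from independent blocks is the median-of-means idea, see \cite{minsker}, and iterated Radon points were used to approximate centrepoints in \cite{clarkson}. Theorem~\ref{th:converse} uses the compression argument of \cite{lw}. The number $\rho$ is related in spirit to the monotone compression schemes of \cite{bendavid}. Learning problems without a characterising dimension appear there and in \cite{lechner}. Our compact example is a profinite tree in the sense of \cite{gr}. Our finite example rests on the complexes of Januszkiewicz and \'Swi\k{a}tkowski \cite{js}. Complexes of this kind were used in \cite{brukhim} to exhibit a global obstacle to multiclass learning.

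We proceed as follows. Section~\ref{sec:motivation} gives two motivating examples, and Section~\ref{sec:fca} collects what we need from formal concept analysis. Section~\ref{sec:def} defines estimability and the number $\rho$. The characterisation is proved in Section~\ref{sec:char}. Section~\ref{sec:examples} contains the two counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Motivation}\label{sec:motivation}

An estimate of the centre should have the attributes that are common among observations not yet seen. In the following two examples this can be arranged already in a very small data set.

\begin{example}\label{ex:tree}
Let the objects be the nodes of a finite tree, for instance a hierarchy of categories, and let the attributes be its subtrees. Take five nodes $y_1,\dots,y_5$, not necessarily distinct. There is a node $z$ such that each component left after deleting $z$ contains at most two of them. If $z=y_i$ for some $i$, select this observation. Otherwise select one observation from each of the three most populated components, so that $z$ is the median of the selected three. In both cases $z$ can be computed from the selected observations alone. The remaining observations do not all lie in one component, so every subtree containing them also contains $z$.
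\end{example}

\begin{example}\label{ex:balls}
Let $(A,d)$ be a metric space, where infinite distances are allowed. An object is a pair $(x,t)\in A\times\N$, read as the closed ball with centre $x$ and radius $t$. One may think of a curve with an error band. It has the attribute $w\in A$ if $d(x,w)\le t$. Take three objects. Either two of the balls are disjoint, or a ball of largest radius contains the other two once its radius is tripled. In both cases there is one observation $(x,t)$ such that $(x,3t)$ has all attributes of $(x,t)$ and all attributes shared by the other two observations.
\end{example}

We will see that this ability to predict from one part of the data to the other is all that estimation requires.

\section{Formal concept analysis}\label{sec:fca}

We follow \cite{bs,gw}. A \textit{formal context} $\K=(G,M,I)$ consists of a set $G\neq\emptyset$ of objects, a set $M$ of attributes and a relation $I\subseteq G\times M$. We write $\Phi(m)$ for the set of objects having the attribute $m$. The \textit{extents} are the intersections of families of such sets, including $G$ itself. The smallest extent containing a set $A$ is denoted by $\gamma(A)$.

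Let $[n]=\{1,\dots,n\}$. For a tuple $x\in G^n$ we write $\gamma(x)$ for the smallest extent containing its entries, $P_x$ for its empirical measure and $x_J$ for its restriction to $J\subseteq[n]$.

Throughout, we assume that $G$ is a standard Borel space, that all extents are Borel, and that $\{(g,x)\in G\times G^n\mid g\in\gamma(x)\}$ is Borel for every $n$. This holds for every countable $G$ and for $\mathbb R^d$ with the closed halfspaces. It also holds if $G$ is $\sigma$-compact metrisable, $M$ is compact metrisable and $I$ is closed. Indeed, the relation $g\notin\gamma(x)$ is then a projection of the $\sigma$-compact set of all $(g,x,m)$ with $x\in\Phi(m)^n$ and $g\notin\Phi(m)$.

The letter $P$ ranges over all Borel probability measures on $G$, and $X=(X_1,\dots,X_n)$ is an i.i.d.\ sample from $P$. An \textit{estimator} is a universally measurable map $G^n\to G$. Such maps are closed under composition. By the Jankov--von Neumann theorem, every Borel subset of $G^n\times G$ with non-empty sections contains the graph of an estimator, see \cite[Theorem 18.1]{kechris}.

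\begin{definition}
The \textit{Helly number} $h$ is the least positive integer such that every finite family of extents with empty intersection has a subfamily of at most $h$ members with empty intersection. The \textit{Radon number} $r$ is the least $N\ge2$ such that every $y\in G^N$ admits a set $\emptyset\ne J\subsetneq[N]$ with $\gamma(y_J)\cap\gamma(y_{J^c})\neq\emptyset$. The \textit{Carath\'eodory number} is the least $k$ such that, for every finite $A$, the set $\gamma(A)$ is the union of the sets $\gamma(B)$ with $B\subseteq A$ and $|B|\le k$. Each number is $\infty$ if no such integer exists.
\end{definition}

Levi \cite{levi} proved that $h<r$ whenever $r$ is finite. By \cite[Section 6]{bs}, the generalised Tukey depth can be written as
\[
T(g,P)=1-\sup_{m:\,g\notin\Phi(m)}P(\Phi(m))=1-\sup\{P(E)\mid E\text{ extent},\ g\notin E\},
\]
with $\sup\emptyset=0$. We use four elementary facts, in which $0<\alpha\le1$.
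\begin{enumerate}
\item[(T1)] $T(g,P)\ge\alpha$ if and only if $g$ lies in every extent $E$ with $P(E)>1-\alpha$. In particular, $\{T(\cdot,P)\ge\alpha\}$ is an extent and hence Borel.
\item[(T2)] For $x\in G^n$, we have $T(g,P_x)\ge\alpha$ if and only if $g\in\gamma(x_J)$ for all $J$ with $|J|>(1-\alpha)n$. In particular, $T(g,P_x)$ is Borel in $(g,x)$.
\item[(T3)] $|T(g,P)-T(g,Q)|\le\|P-Q\|$, where $\|P-Q\|=\sup_B|P(B)-Q(B)|$.
\item[(T4)] $\Pr(g\in\gamma(X))\le n\,T(g,P)$ for every fixed $g$.
\end{enumerate}
The first three follow directly from the definition. For (T4), if $E$ is an extent and $g\notin E$, then $g\in\gamma(X)$ forces some $X_i$ to lie outside $E$.

If $h<\infty$, the usual centrepoint argument applies. Any $h$ index sets of size greater than $(1-1/h)n$ have a common element, so all the corresponding extents $\gamma(x_J)$ have a common object. By (T2) we can therefore fix estimators $\med_n$ with
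\begin{equation}\label{eq:med}
T(\med_n(x),P_x)\ge1/h\qquad\text{for all }x\in G^n .
\end{equation}
This says nothing yet about the depth of $\med_n(X)$ in the population.

\section{Definition of estimability and of the predictive Radon number}\label{sec:def}

\begin{definition}
The \textit{guaranteed depth} at sample size $n$ is
\[
e_n=\sup_f\ \inf_P\ \mathrm E\,T(f(X),P),
\]
where $f$ ranges over all estimators $G^n\to G$. The centre is \textit{estimable} if $e_n>0$ for some $n$.
\end{definition}

This is a modest demand. It asks for an object that, with probability bounded away from zero, has all attributes held by nearly the whole population. Next we formalise the property seen in Section~\ref{sec:motivation}.

\begin{definition}\label{def:rho}
The \textit{predictive Radon number} $\rho$ is the least $N\ge2$ for which there are estimators $f_J:G^J\to G$, $\emptyset\neq J\subsetneq[N]$, such that every $y\in G^N$ admits a set $J$ with
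\begin{equation}\label{eq:rho}
f_J(y_J)\in\gamma(y_J)\cap\gamma(y_{J^c}).
\end{equation}
If there is no such $N$, we set $\rho=\infty$.
\end{definition}

The partition may depend on all of $y$, but the common object must be computed from one part. Clearly $r\le\rho$, so $\rho<\infty$ implies $h<\infty$. Examples~\ref{ex:tree} and~\ref{ex:balls} have $\rho\le5$ and $\rho\le3$, respectively.

We also consider depth functions other than $T$. As the context is fixed, a \textit{depth function} assigns a value $D(g,P)\in[0,1]$ to each object and each distribution. It is \textit{quasiconcave}, which is Property (P7) of \cite{bs}, if all sets $\{D(\cdot,P)\ge\alpha\}$ are extents. It is \textit{consistent}, which is Property (P11), if for every $P$
\[
\Delta_n=\sup_{g\in G}|D(g,P_X)-D(g,P)|\longrightarrow0\quad\text{almost surely}.
\]
A constant function has both properties, so a condition of non-degeneracy is needed.

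\begin{definition}
A depth function $D$ is \textit{proper} if for every $n$ there is an estimator $\theta_n$ such that, for all $x\in G^n$,
\[
D(\theta_n(x),P_x)=1\qquad\text{and}\qquad D(g,P_x)=0\ \text{ for }g\notin\gamma(x).
\]
\end{definition}

\begin{remark}\label{rem:proper}
The values $0$ and $1$ are only a normalisation. Suppose that the empirical depth is at most $a$ outside $\gamma(x)$ and at least $a+c$ at some estimator, where $c>0$. Then $\min\{1,(D-a)_+/c\}$ is proper, and it inherits quasiconcavity and consistency from $D$. For instance, $\min\{1,hT\}$ is proper whenever $h<\infty$.
\end{remark}

\section{Characterisation of the contexts with an estimable centre}\label{sec:char}

We first turn the maps $f_J$ into an optimal estimator. Then we recover such maps from an arbitrarily weak estimator. Afterwards, we pass from estimators to depth functions.

\subsection{An optimal estimator}

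\begin{theorem}\label{th:upper}
\leavevmode
\begin{enumerate}
\item If $\rho<\infty$, there are estimators $\hat g_n$ such that for all $P$, $n$ and $t>0$
\begin{equation}\label{eq:tail}
\Pr\big(T(\hat g_n(X),P)<1/h-t\big)\le\rho\,2^{\rho}\exp(-nt^2/\rho).
\end{equation}
Consequently, $e_n\ge1/h-\rho\sqrt{2/n}$.
\item If $2\le h<\infty$, then $e_n\le1/h$. Moreover, for every estimator $f$ and every $0<t\le1/(2h)$ there is a finitely supported $P$ with
\[
\Pr\big(T(f(X),P)\le1/h-t\big)\ge\tfrac14\exp(-2h^3nt^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1. Put $N=\rho$. We may assume $t\le1$ and $n\ge N$, since (\ref{eq:tail}) is trivial otherwise. Take $N$ disjoint blocks of $k=\lfloor n/N\rfloor$ observations, and let $Y_i$ be the value of $\med_k$ on the $i$th block. Define $\hat g_n=f_J(Y_J)$, where $J$ is the first set, in a fixed order, that satisfies (\ref{eq:rho}) for $Y=(Y_1,\dots,Y_N)$.

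Fix an object $g$ with $T(g,P)<1/h-t$, and choose an extent $E\not\ni g$ with $P(E)>1-1/h+t$. By (\ref{eq:med}) and (T1), $Y_i\notin E$ is only possible if $E$ has empirical mass at most $1-1/h$ in the $i$th block. By Hoeffding's inequality, this has probability at most $e^{-2kt^2}$. Hence, for each $J$,
\[
\Pr\big(g\in\gamma(Y_{J^c})\big)\le Ne^{-2kt^2}.
\]
For fixed $J$, the object $f_J(Y_J)$ is independent of $Y_{J^c}$. Conditioning on it gives
\[
\Pr\big(T(f_J(Y_J),P)<1/h-t\ \text{ and }\ f_J(Y_J)\in\gamma(Y_{J^c})\big)\le Ne^{-2kt^2}.
\]
We sum over $J$ and use $2k\ge n/N$ to obtain (\ref{eq:tail}). Integrating this bound yields
\[
\mathrm E\,\big(1/h-T(\hat g_n,P)\big)_+^2\le\frac{\rho\,(1+\log(\rho2^\rho))}{n}\le\frac{2\rho^2}{n},
\]
which gives the bound on $e_n$.

Part 2. By the minimality of $h$, there are extents $E_1,\dots,E_h$ with empty intersection and objects $x_i\in\bigcap_{j\ne i}E_j$. Every object misses some $E_j$. Thus all depths are at most $1/h$ under the uniform distribution on $x_1,\dots,x_h$.

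For $i=1,2$, let $P_i$ give mass $1/h-t$ to each $x_j$ with $j\neq i$, and the remaining mass to $x_i$. An object with $T(g,P_i)>1/h-t$ lies in all $E_j$ with $j\ne i$. No object does so for both $i=1$ and $i=2$. Hence $f$ yields a test between $P_1$ and $P_2$ that errs under $P_i$ only if $T(f(X),P_i)\le1/h-t$. The Kullback--Leibler divergence of $P_1$ and $P_2$ is at most $(ht)^2/(1/h-t)\le2h^3t^2$. By the Bretagnolle--Huber inequality, see \cite[Theorem 2.2]{tsybakov}, one of the two error probabilities is at least $\frac14\exp(-2h^3nt^2)$.
\end{proof}

\begin{remark}
The estimator is robust. If the sample is drawn from $Q$ with $\|P-Q\|\le\eta$, then by (T3) the bound (\ref{eq:tail}) holds with $1/h-t-\eta$ in place of $1/h-t$.
\end{remark}

\subsection{Necessity of a finite predictive Radon number}

In the next theorem the probability of success only has to be positive. It may depend on $P$.

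\begin{theorem}\label{th:converse}
Let $0<c\le1$ and let $f:G^n\to G$ be an estimator with $\Pr(T(f(X),P)\ge c)>0$ for every finitely supported $P$. Then
\[
\rho\le\frac{30}{c}\left\lceil\frac{4n}{c}\log\frac{2n}{c}\right\rceil+1 .
\]
\end{theorem}

\begin{proof}
Put $u=2n/c$, $\ell=\lceil2u\log u\rceil$ and $N=\lfloor30\ell/c\rfloor+1$. Since $u\ge2$, we have $u\le\ell<u^2$ and therefore $\ell>u\log\ell$. It follows that
\begin{equation}\label{eq:ell}
c\ell\ge2n\qquad\text{and}\qquad\ell^ne^{-c\ell/2}<1 .
\end{equation}
For $x\in G^\ell$ and $a\in[\ell]^n$ write $x_a=(x_{a_1},\dots,x_{a_n})$. The assumption, applied to $P_x$, provides some $a$ with $T(f(x_a),P_x)\ge c$. Let $F(x)=f(x_a)$ for the first such $a$. By (T2), $F$ is an estimator and $F(x)\in\gamma(x)$.

Now fix $y\in G^N$. Draw $\ell$ distinct indices uniformly at random, and let $x\in G^\ell$ consist of the corresponding entries of $y$. Call $a$ \textit{misleading} if
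\[
T(f(x_a),P_x)\ge c\qquad\text{and}\qquad T(f(x_a),P_y)<c/30 .
\]
Fix $a$ and condition on the at most $n$ draws that occur in $a$. This determines $g=f(x_a)$. If $T(g,P_y)<c/30$, choose an extent $E\not\ni g$ that misses fewer than $cN/30$ entries of $y$. The inequality $T(g,P_x)\ge c$ requires $E$ to miss at least $c\ell$ entries of $x$. By (\ref{eq:ell}), it must then miss at least $s=\lceil c\ell/2\rceil$ of the remaining draws. These are taken without replacement from at least $N/2$ indices. So any $s$ specified draws all miss $E$ with probability at most $(c/15)^s$. Consequently,
\[
\Pr(a\text{ is misleading})\le\binom{\ell}{s}\Big(\frac c{15}\Big)^s\le\Big(\frac{2e}{15}\Big)^s\le e^{-c\ell/2}.
\]
By (\ref{eq:ell}) there is an outcome in which no $a$ is misleading. This property does not depend on the order of the draws. Let $J$ be the set of indices drawn in that outcome. Then $T(F(y_J),P_y)\ge c/30>\ell/N$, and (T2) gives $F(y_J)\in\gamma(y_{J^c})$. Thus Definition~\ref{def:rho} is satisfied with $f_J=F$ for $|J|=\ell$ and with arbitrary estimators $f_J$ otherwise.
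\end{proof}

\subsection{From estimators to depth functions}

A finite $\rho$ does not make the generalised Tukey depth consistent, see Theorem~\ref{th:tolerance}. We obtain a better depth function by repeatedly replacing $P$ with the law of the estimator. The central regions of these laws are nested, and their sample and population versions interlace.

\begin{theorem}\label{th:depth}
Let $\rho<\infty$ and $L\in\N$. There is a proper quasiconcave depth function $D$ that attains the value $1$ for every $P$ and satisfies $\Delta_n\le1/L$ on an event whose probability tends to one, uniformly in $P$.
\end{theorem}

\begin{proof}
Put $\kappa=1/(5h)$. By Theorem~\ref{th:upper} there is an estimator $F:G^b\to G$ whose value has depth at least $4\kappa$ with probability at least $1-\kappa$, for every distribution. Define $F_j:G^{b^j}\to G$ by letting $F_0$ be the identity and
\[
F_{j+1}(x^1,\dots,x^b)=F\big(F_j(x^1),\dots,F_j(x^b)\big).
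\]
Let $P^{[j]}$ be the law of $F_j$ on an i.i.d.\ sample from $P$. Applying the property of $F$ to $P^{[j]}$ gives
\begin{equation}\label{eq:step}
P^{[j+1]}\big(\{g\mid T(g,P^{[j]})<4\kappa\}\big)\le\kappa\qquad\text{for all }P\text{ and }j .
\end{equation}
Define
\[
R_j(P)=\{g\mid T(g,P^{[j]})\ge3\kappa\},\qquad D(g,P)=\frac1L\,\#\{0\le j<L\mid g\in R_j(P)\}.
\]
Each $R_j(P)$ is an extent of $P^{[j+1]}$-measure at least $1-\kappa$. So it is non-empty, and it contains $R_{j+1}(P)$ by (T1). Hence $D$ is quasiconcave and attains $1$.

The measure $P_x^{[j]}$ is the empirical measure of the values of $F_j$ on all $b^j$-tuples drawn from $x$. This shows that membership in $R_j(P_x)$ is universally measurable in $(g,x)$. Applying (\ref{eq:med}) to these values for $j=L-1$ gives an estimator with values in $R_{L-1}(P_x)$. Since also $R_0(P_x)\subseteq\gamma(x)$, the function $D$ is proper.

We claim that for each fixed $j$ the inequalities
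\begin{equation}\label{eq:two}
P_X^{[j+1]}\big(G\setminus R_j(P)\big)<3\kappa,\qquad P^{[j+1]}\big(G\setminus R_j(P_X)\big)<3\kappa
\end{equation}
hold with probability tending to one, uniformly in $P$. By (T1) they imply $R_{j+1}(P_X)\subseteq R_j(P)$ and $R_{j+1}(P)\subseteq R_j(P_X)$. These inclusions for $0\le j\le L-2$ give $\Delta_n\le1/L$.

To prove the claim, fix $k$, put $q=kb^{j+1}$ and let $n\ge q^2/\kappa$. For a tuple $Z\in G^q$, let $W_1,\dots,W_k$ be the values of $F_{j+1}$ on its $k$ consecutive blocks.

For the first inequality, draw $Z$ from the entries of $X$ with replacement. Let $S$ be the proportion of the $W_i$ outside $R_j(P)$. With probability at least $1-q^2/n$ no index is drawn twice, and conditionally on this $Z$ is an i.i.d.\ sample from $P$. So (\ref{eq:step}) and Hoeffding's inequality give
\begin{equation}\label{eq:S}
\Pr(S\ge2\kappa)\le e^{-2k\kappa^2}+q^2/n .
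\end{equation}
Given $X$, the $W_i$ are i.i.d.\ with law $P_X^{[j+1]}$. If $X$ violates the first inequality in (\ref{eq:two}), then $S<2\kappa$ has conditional probability at most $e^{-2k\kappa^2}$. Thus a violation has probability at most $2e^{-2k\kappa^2}+q^2/n$.

For the second inequality, let $Z$ be an i.i.d.\ sample from $P$ that is independent of $X$. Now let $S$ be the proportion of the $W_i$ outside $R_j(P_X)$. Write $V=(X,Z)$. Then
\[
\|P_V^{[j]}-P_X^{[j]}\|\le b^j\|P_V-P_X\|\le b^jq/n\le\kappa .
\]
By (T3), $W_i\notin R_j(P_X)$ therefore implies $T(W_i,P_V^{[j]})<4\kappa$. By exchangeability, the joint law of $P_V$ and $Z$ is unchanged if $Z$ is instead drawn from $V$ without replacement. Drawing with replacement changes this law by at most $q^2/n$ in total variation. After this change the $W_i$ are, given $V$, i.i.d.\ with law $P_V^{[j+1]}$. Hence (\ref{eq:step}), applied to $P_V$, yields (\ref{eq:S}) again. In the original experiment the $W_i$ are, given $X$, i.i.d.\ with law $P^{[j+1]}$. As before, a violation has probability at most $2e^{-2k\kappa^2}+q^2/n$.

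Both bounds are independent of $P$. Letting first $n$ and then $k$ tend to infinity proves the claim.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{th:main}
Every formal context satisfies (\ref{eq:dichotomy}), and the following statements are equivalent.
\begin{enumerate}
\item[(a)] The predictive Radon number is finite.
\item[(b)] The centre is estimable.
\item[(c)] The Helly number is finite and $e_n\to1/h$.
\item[(d)] For every $\varepsilon>0$ there is a proper quasiconcave depth function with $\Delta_n\le\varepsilon$ on an event whose probability tends to one, uniformly in $P$.
\item[(e)] There are a proper depth function, a sample size $n$ and $p>0$ such that, for every $P$, we have $\Delta_n<1/2$ on an event of probability at least $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $e_n>0$, then Theorem~\ref{th:converse} applies with $c=e_n/2$. Together with Theorem~\ref{th:upper}, and the trivial bound $e_n\le1$ when $h=1$, this gives (\ref{eq:dichotomy}) and the equivalence of (a), (b) and (c). Theorem~\ref{th:depth} shows that (a) implies (d), and (d) implies (e).

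Assume (e) and fix $P$. Let $g$ be any object with $D(g,P)>1/2$. On the event in (e) we have $D(g,P_X)>0$, and so $g\in\gamma(X)$. By (T4), every such object satisfies $T(g,P)\ge p/n$. On the same event, $D(\theta_n(X),P)>1/2$. Hence $\mathrm E\,T(\theta_n(X),P)\ge p^2/n$, which proves (b).
\end{proof}

\begin{remark}
The characterisation is quantitative. Let $n^*$ be the least $n$ with $e_n>1/(2h)$. Theorems~\ref{th:upper} and~\ref{th:converse} give $n^*\le8h^2\rho^2+1$ and $\rho=O(h^2n^*\log(4hn^*))$. They also show that a class of contexts has a common bound $e_n\ge c>0$, for one fixed $n$, if and only if $\rho$ is bounded on the class.
\end{remark}

\begin{remark}\label{rem:vc}
Suppose that $h<\infty$ and that the sets $\Phi(m)$ have finite VC dimension. By the Vapnik--Chervonenkis inequality, $\med_n$ satisfies the assumption of Theorem~\ref{th:converse} with $c=1/(2h)$ for large $n$. So $\rho<\infty$.

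Now suppose instead that the complement of every $\Phi(m)$ is an extent, as for the context of partial orders in \cite{bs}. A shattered set then has no Radon partition, so $r$ bounds both $h$ and the VC dimension, see \cite{my}. For such contexts the centre is estimable if and only if $r<\infty$.
\end{remark}

The tolerance in (d) cannot be removed. The following result also shows that Theorem~\ref{th:upper} covers contexts on which the generalised Tukey depth is inconsistent.

\begin{theorem}\label{th:tolerance}
There is a context with $\rho\le3$ on which no proper depth function with $D(g,P_x)$ Borel in $(g,x)$ is consistent. In particular, $T$ is not consistent there.
\end{theorem}

\begin{proof}
Take Example~\ref{ex:balls} with the compact group $A=\prod_{i\ge1}\mathbb Z/i\mathbb Z$, and let $d$ be the supremum of the cyclic distances of the coordinates. The relation $I$ is closed in the product topology, so our measurability assumption holds. Let $P_w$ be the law of the object $(w+U,1)$, where $U$ has independent coordinates that are uniform on $\{0,1\}$.

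Suppose that $D$ is proper, Borel in the above sense and consistent. Then $D(g,P_w)=\lim_n\mathrm E\,D(g,P_X)$ is Borel in $(g,w)$. It vanishes unless $g$ has the attribute $w$, and its supremum over $g$ is $1$. Put $\delta(w,w')=\sup_g|D(g,P_w)-D(g,P_{w'})|$. Like $\Delta_n$, this supremum is universally measurable.

Let $W$ be uniform on $A$, and generate a sample from $P_W$ using noise vectors $U^1,\dots,U^n$. Let $Z_i=1$ if all of $U^1_i,\dots,U^n_i$ equal $1$, let $Z_i=-1$ if all equal $0$, and let $Z_i=0$ otherwise. Replacing $W$ by $W+Z$ and each $U^l$ by $U^l-Z$ preserves their joint law and leaves the sample unchanged. By consistency and the triangle inequality, $\delta(W,W+Z)\to0$ in probability as $n\to\infty$. Now fix $L$ and put $W'=W+Z^1+\dots+Z^L$, with independent copies of $Z$ that are independent of $W$. Every partial sum is uniform, so $\delta(W,W')\to0$ in probability as well.

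Choose $t$ such that, with positive probability, some object of radius at most $t$ has $D(g,P_W)>1/2$. Take $L=2t+1$. For large $n$, with positive probability this object also has $D(g,P_{W'})>0$, and then $d(W,W')\le2t$. But almost surely $Z^1_i=\dots=Z^L_i=1$ for infinitely many $i$, so $d(W,W')\ge L$. This is a contradiction. The last claim follows from Remark~\ref{rem:proper}.
\end{proof}

\section{Examples: Tree-like contexts without an estimable centre}\label{sec:examples}

Definition~\ref{def:rho} asks for one choice of the maps $f_J$ that serves all tuples simultaneously. In this section we show that this global requirement cannot be replaced by conditions on small configurations.

Recall that the subtrees of a tree have Helly number at most $2$, Carath\'eodory number at most $2$ and Radon number at most $4$. We call these three inequalities the \textit{tree bounds}.

\subsection{A compact context without a consistent depth function}

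In the first example the failure occurs for a fixed distribution and at all sample sizes.

\begin{theorem}\label{th:compact}
There is a context whose objects form a compact metrisable group $G$, whose extents are closed, and which has the following properties.
\begin{enumerate}
\item The tree bounds hold, and every $P$ has an object with $T(g,P)\ge1/2$.
\item There is a random element $U$ of $G$ such that the laws $P_w$ of $wU$ satisfy the following. For every sequence of estimators $f_n$ and Haar-almost every $w$, a sample from $P_w$ almost surely has $T(f_n(X),P_w)=0$ for all $n$.
\item No proper depth function is consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Construction.} We define finite groups $Q_k$, each generated by distinguished elements $s_1,s_2,\dots$ with $s_i=1$ for $i>k$. Let $Q_0$ be trivial. Given $Q_k$, let $\Gamma_k$ be the multigraph with vertex set $Q_k$ and edge set $E_k=Q_k\times[k+1]$. The edge $(q,i)$ has label $i$ and joins $q$ to $qs_i$, with loops allowed.

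The group $Q_k$ acts on $E_k$ by left multiplication. Form the semidirect product $\F_2^{E_k}\rtimes Q_k$, with $(c,q)(c',q')=(c+qc',qq')$. Let $Q_{k+1}$ be its subgroup generated by the elements $(\mathbf 1_{(1,i)},s_i)$ for $i\le k+1$, which we again call $s_i$. Then
\begin{equation}\label{eq:edge}
(c,q)\,s_i=(c+\mathbf 1_{(q,i)},\,qs_i)\qquad(i\le k+1).
\end{equation}
Thus, for $(c,q)\in Q_{k+1}$, the vector $c$ counts modulo $2$ the edges of some walk from $1$ to $q$ in $\Gamma_k$.

The map $(c,q)\mapsto q$ is a surjective homomorphism that sends each $s_i$ to $s_i$. Let $G$ be the inverse limit, with projections $\pi_k:G\to Q_k$, and write $\pi_{k+1}(x)=(c_k(x),\pi_k(x))$. Let $\chi_i(x)$ be the parity of the number of edges with label $i$ in $c_{i-1}(x)$. This is a continuous homomorphism $G\to\F_2$, and $\chi_i(s_j)=1$ exactly when $i=j$.

Call a non-empty closed set $C\subseteq G$ a \textit{subtree} if $\pi_k(C)$ induces a connected subgraph of $\Gamma_k$ for every $k$. The attributes are the subtrees, and $I$ is membership. Since $\pi_k(C)$ is locally constant in $C$, the subtrees form a closed subset of the compact space of non-empty closed subsets of $G$. The relation $I$ is closed, so our measurability assumption holds.

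\textit{Paths.} Let $x,y\in G$. In the edge set $c_k(x)+c_k(y)$, the vertices of odd degree are $\pi_k(x)$ and $\pi_k(y)$, unless these coincide. So it contains a path $p_k(x,y)$ from $\pi_k(x)$ to $\pi_k(y)$, possibly of length zero. We claim:
\begin{quote}
$(*)$\quad If $A\ni x$ and $B\ni y$ are subtrees with $A\cap B\ne\emptyset$, then every edge of $p_k(x,y)$ has both ends in $\pi_k(A)$ or both ends in $\pi_k(B)$.
\end{quote}
Take $z\in A\cap B$ and walk from $\pi_{k+1}(x)$ to $\pi_{k+1}(z)$ inside $\pi_{k+1}(A)$. Steps with label $k+2$ are loops. By (\ref{eq:edge}), every other step changes the first coordinate by one edge with both ends in $\pi_k(A)$. Hence $c_k(x)+c_k(z)$ consists of such edges. The same holds for $c_k(z)+c_k(y)$ and $B$. Adding the two vectors proves $(*)$.

Next, a non-empty intersection $C=\bigcap_\alpha C_\alpha$ of subtrees is a subtree. Let $x,y\in C$. By $(*)$ with $A=B=C_\alpha$, the path $p_l(x,y)$ runs inside $V_l=\bigcap_\alpha\pi_l(C_\alpha)$. The compact sets $\pi_l^{-1}(V_l)$ decrease to $C$. For given $k$ and large $l$ they are therefore contained in the open set $\pi_k^{-1}(\pi_k(C))$. Projecting $p_l(x,y)$ to $\Gamma_k$ gives a walk from $\pi_k(x)$ to $\pi_k(y)$ inside $\pi_k(C)$. So the non-empty extents are exactly the subtrees.

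\textit{Part 1.} A finite union of subtrees with a common point is a subtree. Hence $\gamma(x_1,\dots,x_n)=\bigcup_i\gamma(x_1,x_i)$, which is the Carath\'eodory bound.

Let $A,B,C$ be pairwise intersecting subtrees, and take $x\in A\cap C$ and $y\in B\cap C$. By $(*)$, the path $p_k(x,y)$ lies in $\pi_k(C)$, and its last vertex in $\pi_k(A)$ belongs to $\pi_k(B)$. So the three projections meet for every $k$, and compactness gives $A\cap B\cap C\neq\emptyset$. In a finite pairwise intersecting family we may thus replace two members by their intersection and keep the family pairwise intersecting. Induction gives $h\le2$. The extents of measure above $1/2$ intersect pairwise. By compactness they have a common object, which has depth at least $1/2$.

For the Radon bound, take $x_1,\dots,x_4$ and put $A_i=\gamma(x_i,x_{i+1})$, with indices modulo $4$. Suppose that $A_1\cap A_3=A_2\cap A_4=\emptyset$. For large $k$ the same holds for the sets $B_i=\pi_k(A_i)$. Apply $(*)$ to $p_k(x_1,x_3)$, once with $A_1,A_2$ and once with $A_4,A_3$. It follows that each edge of this path lies within $B_1\cap B_4$ or within $B_2\cap B_3$. These two sets are disjoint, but the path starts in the first and ends in the second. This contradiction gives $r\le4$.

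\textit{Part 2.} For $J\subseteq\N$, let $G_J$ be the closed subgroup generated by $\{s_i\mid i\in J\}$. Every coset $wG_J$ is a subtree. To define $U$, choose $J$ by including each index independently with probability $1/2$, and then draw $U$ from the Haar measure of $G_J$.

Suppose that $\chi_i(g)\ne\chi_i(w)$ for all $i$ in a non-empty finite set $S$. The union $C=\bigcup_{i\in S}wG_{\N\setminus\{i\}}$ is a subtree. It does not contain $g$, because $\chi_i$ is constant on the $i$th coset. It contains $wU$ unless $S\subseteq J$. Hence $T(g,P_w)\le2^{-|S|}$, and therefore
\begin{equation}\label{eq:zero}
T(g,P_w)=0\quad\text{whenever }\chi_i(g)\neq\chi_i(w)\text{ for infinitely many }i .
\end{equation}

Let $W$ be Haar distributed on $G$. Independently of $W$, take independent copies $(J_l,U_l)$ of $(J,U)$ and put $X_l=WU_l$ for $l\le n$. The set $J^*=J_1\cap\dots\cap J_n$ is almost surely infinite. Given all these variables, draw $Z$ from the Haar measure of $G_{J^*}$. Conditionally on $J_1,\dots,J_n$ and $Z$, the tuple
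\[
(WZ,\ Z^{-1}U_1,\ \dots,\ Z^{-1}U_n)
\]
has the same law as $(W,U_1,\dots,U_n)$, by the invariance of Haar measure. It also produces the same sample. Thus $(X,WZ)$ has the same law as $(X,W)$.

On the other hand, $(\chi_i)_{i\in J^*}$ maps $G_{J^*}$ onto $\F_2^{J^*}$. Conditionally on $W$ and all $(J_l,U_l)$, the values $\chi_i(WZ)$ with $i\in J^*$ are therefore independent fair bits, while $f_n(X)$ is fixed. So almost surely $\chi_i(f_n(X))\ne\chi_i(WZ)$ for infinitely many $i$. The same then holds with $W$ in place of $WZ$. Part 2 follows from (\ref{eq:zero}) and Fubini's theorem.

\textit{Part 3.} Suppose that $D$ is proper and consistent. Choose $w$ as in Part 2 for $f_n=\theta_n$. If $D(g,P_w)>0$, then almost surely $g\in\gamma(X_1,\dots,X_n)$ for some $n$, and (T4) gives $T(g,P_w)>0$. Consistency also gives $D(\theta_n(X),P_w)\to1$ almost surely. Hence $T(\theta_n(X),P_w)>0$ for large $n$, which contradicts Part 2.
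\end{proof}

\subsection{Finite contexts and local dimensions}

The obstacle is already present in finite cross-tables, where no question of measurability arises. We use two published results.

First, a finite graph has no induced cycle of length at least $4$ if and only if it is the intersection graph of a family of subtrees of a finite tree, see \cite{gavril}.

Second, for all $N\ge2$ and $k\ge6$ there is a finite $k$-large simplicial pseudomanifold of dimension $N-1$, see \cite[Section 19]{js}. Here $k$-large means that the complex is flag and has no induced cycle of length $4,\dots,k-1$. Apart from the absence of these cycles, we use two properties of its graph. The largest cliques have $N$ vertices, and any $N-1$ vertices of an $N$-clique lie in exactly one further $N$-clique.

\begin{theorem}\label{th:finite}
For all $L\ge4$ and $N\ge2$ there is a finite context with the following properties.
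\begin{enumerate}
\item The tree bounds hold.
\item If any family of at most $L$ extents is taken as the set of attributes, the resulting context on $G$ has $\rho\le5$.
\item We have $e_n\le(n+1)/N$ for all $n$. In particular, $\rho\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph of such a pseudomanifold with $k=L^4+1$. Let both $G$ and $M$ be the set of non-empty cliques of $\Gamma$. An object $g$ has the attribute $A$ if $g\cap A\neq\emptyset$. We say that two cliques \textit{touch} if they share a vertex or are joined by an edge. So two attributes touch exactly when some object has both.

\textit{Step 1: Few cliques behave like subtrees.} Consider $q\le L^2$ non-empty cliques. Select one vertex from each. For every touching pair, select two equal or adjacent vertices that witness this. At most $q^2\le L^4$ vertices are selected, so the graph they induce has no induced cycle of length at least $4$. Represent it by subtrees $t_v$ of a finite tree. For each of our cliques $A$, let $t(A)$ be the union of the $t_v$ over the selected $v\in A$. This is a subtree, and $t(A)$ meets $t(B)$ exactly when $A$ and $B$ touch. If the $q$ cliques touch pairwise, the subtrees $t(A)$ have a common node. In this case we can pick one vertex from each clique so that the picked vertices form a clique.

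\textit{Step 2: Any pairwise touching cliques $A_1,\dots,A_q$ are all met by one clique contained in their union.} We use induction on $q$, which is now arbitrary. The case $q=1$ is trivial. Put $B=A_q$. For $i<q$, let $A_i'$ be the non-empty set of vertices of $A_i$ that lie in $B$ or have a neighbour in $B$. Step 1, applied to $A_i,A_j,B$, shows that $A_i'$ and $A_j'$ touch. By induction, some clique $C\subseteq\bigcup_{i<q}A_i'$ meets every $A_i'$.

If $C$ meets $B$, we are done. Otherwise choose $b\in B$ with the most neighbours in $C$. Suppose that some $u\in C$ is not adjacent to $b$. It has a neighbour $b'\in B$. By the choice of $b$, some $u'\in C$ is adjacent to $b$ but not to $b'$. Then $u,b',b,u'$ is an induced $4$-cycle, which is impossible. So $C\cup\{b\}$ is the required clique.

\textit{Step 3: Parts 1 and 2.} If finitely many non-empty extents intersect pairwise, then the attributes defining them touch pairwise. Step 2 gives a common object, so $h\le2$.

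Next, let $\emptyset\neq Y\subseteq G$ and suppose that $g\notin\gamma(y,y')$ for all $y,y'\in Y$. For each such pair, some clique meets $y$ and $y'$ and avoids $g$. So the cliques $y\setminus g$ with $y\in Y$ are non-empty and touch pairwise. Step 2 gives an attribute that all $y\in Y$ have and that $g$ lacks. This is the Carath\'eodory bound.

Now take at most $L$ extents $E_i$. We may discard empty ones, since they do not affect the closure of a non-empty set. If $E_i\cap E_j=\emptyset$, then by Step 2 there are two attributes $A,B$ that do not touch and satisfy $E_i\subseteq\Phi(A)$ and $E_j\subseteq\Phi(B)$. Choose such attributes for every disjoint pair, and apply Step 1 to these at most $L^2$ cliques. Let $t_i$ be the intersection of the subtrees $t(A)$ over all chosen $A$ with $E_i\subseteq\Phi(A)$, or the whole tree if there is none. By the Helly property of subtrees, each $t_i$ is non-empty, and $t_i$ meets $t_j$ exactly when $E_i$ meets $E_j$.

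In particular, the intersection graph of four extents $\gamma(y_i,y_{i+1})$, with indices modulo $4$, cannot be an induced $4$-cycle. Two opposite ones must intersect, so $r\le4$.

Both families have the Helly property for pairs. Hence a subfamily of the $E_i$ has a common object exactly when the corresponding $t_i$ have a common node. So there are maps $\tau$ from objects to nodes and $o$ from nodes to objects such that $g\in E_i$ implies $\tau(g)\in t_i$, and $z\in t_i$ implies $o(z)\in E_i$. Given $y\in G^5$, apply Example~\ref{ex:tree} to the nodes $\tau(y_1),\dots,\tau(y_5)$. This gives a set $J$ and a node $z$ that is computed from $y_J$. Every $E_i$ that contains $y_J$ or $y_{J^c}$ has $z\in t_i$, and so it contains $o(z)$. This proves Part 2.

\textit{Step 4: Part 3.} For an $N$-clique $F$, let $P_F$ be uniform on the objects $\{v\}$ with $v\in F$. An object $g$ lacks the attribute $F\setminus g$, if this set is non-empty. Hence
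\[
T(g,P_F)\le|g\cap F|/N .
\]
Choose $F$ uniformly among the $N$-cliques, and draw a sample of size $n$ from $P_F$. Let $S$ be the set of observed vertices and let $g$ be the value of an estimator. Given the sample, $F$ is uniform on the family $\mathcal F$ of $N$-cliques containing $S$. It suffices to show that
\begin{equation}\label{eq:count}
\sum_{F\in\mathcal F}|(g\cap F)\setminus S|\le|\mathcal F|,
\end{equation}
since then $\mathrm E|g\cap F|\le n+1$.

To a pair $(F,v)$ with $F\in\mathcal F$ and $v\in(g\cap F)\setminus S$, assign the other $N$-clique $F'=(F\setminus\{v\})\cup\{w\}$ that contains $F\setminus\{v\}$. It belongs to $\mathcal F$. As there is no clique on $N+1$ vertices, $w$ is the unique vertex of $F'$ that is not adjacent to $v$. So $F'$ and $v$ determine $F$.

Suppose that two different pairs give the same $F'$, with vertices $v_1,w_1$ and $v_2,w_2$. Then $v_1\ne v_2$, and these vertices are adjacent because both lie in $g$. If $w_1=w_2$, then $(F'\setminus\{w_1\})\cup\{v_1,v_2\}$ is a clique on $N+1$ vertices. If $w_1\ne w_2$, then $v_1,v_2,w_1,w_2$ is an induced $4$-cycle. Both cases are impossible. The assignment is therefore injective, which proves (\ref{eq:count}). The claim about $\rho$ follows from (\ref{eq:dichotomy}) with $h\le2$ and $n=\lfloor N/4\rfloor$.
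\end{proof}

Following the idea of a dimension of finite character in \cite{bendavid}, we call an integer-valued function $\dim$ of finite contexts \textit{local} if for every $d$ there is an $L$ with the following property. Whenever $\dim(\K)\ge d$, there is a context $\K'$ on the same objects, whose attributes are at most $L$ extents of $\K$, with $\dim(\K')\ge d$. The VC dimension of the attributes, the Helly number and the Radon number are all local.

\begin{theorem}\label{th:nodim}
No local function is bounded above on exactly those classes of finite contexts that have a common bound $e_n\ge c>0$ for some fixed $n$.
\end{theorem}

\begin{proof}
Suppose that $\dim$ is such a function. By (\ref{eq:dichotomy}), it stays below some $d$ on the class of finite contexts with $\rho\le5$. Take $L\ge4$ as in the definition of locality for this $d$. By Part 2 of Theorem~\ref{th:finite}, the contexts constructed there for this $L$ have $\dim<d$, whatever the value of $N$. By Part 3, they have no common bound $e_n\ge c>0$. This is a contradiction.
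\end{proof}

\section{Conclusions}\label{sec:conclusion}

The Helly number decides whether every data set has a central object, and the predictive Radon number decides whether a central object of the population can be found from a sample. When it can be found at all, the optimal depth is reached at the parametric rate, and quasiconcave depth functions exist that are consistent up to any tolerance. When it cannot, no proper depth function is uniformly consistent. The second case occurs even for contexts in which every small family of extents behaves like a family of subtrees. The following questions remain open.

\textbf{Invariance:} The depth functions of Theorem~\ref{th:depth} depend on the choice of an estimator, so they need not have the invariance property (P1) of \cite{bs}. It is of interest to know when an invariant choice exists.

\textbf{Sample size and computation:} Our bounds relate $\rho$ and the required sample size only polynomially. The exact order is open, as is the cost of computing the maps $f_J$ for concrete scaling methods.

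\textbf{Exact consistency:} By Theorem~\ref{th:tolerance}, a finite $\rho$ does not guarantee a proper Borel depth function with Property (P11). We do not have a characterisation of the contexts that carry one.

\end{document}
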